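\documentclass[runningheads,a4paper]{llncs}
\usepackage[all]{xy}
\usepackage{amssymb,amsmath}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Fam}{\mathfrak{H}}
\newcommand{\co}{\mathrm{co}}
\newcommand{\gr}{\mathrm{gr}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rr}{\mathrm{rr}}
\newcommand{\RR}{\mathcal{RR}}
\newcommand{\nil}{\mbox{\o}}
\newcommand{\tuple}[1]{\langle #1\rangle}

\begin{document}
\mainmatter
\title{Defense equivalence of argument graphs: which expansions determine the reasons for accepting arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Defense equivalence of argument graphs}
\institute{}
\maketitle

\begin{abstract}
In this paper we sharpen the theorem of Liao and van der Torre that, under complete semantics, strongly equivalent argument graphs are defense equivalent. For graphs on a fixed set of $n\ge3$ arguments, we characterize the families of strong expansions that can replace the family of all expansions in this theorem. One fixed expansion with $O(\log n)$ new arguments suffices, and so do the expansions by one argument with at most $n-2$ attacks. The first bound is optimal up to a constant factor and the second is exact, even among arbitrary expansions. Then, for complete, grounded, preferred and stable semantics, we determine all implications between defense equivalence and six notions of expansion and deletion equivalence, and characterize defense equivalence relative to an input/output interface. Finally, we show that root equivalence does not imply standard equivalence, contrary to an earlier claim, but that it coincides with defense equivalence when both are required in all strong expansions.
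\end{abstract}

\section{Introduction}
Equivalence in abstract argumentation \cite{Dung} is usually defined in terms of extensions. Two argument graphs are standard equivalent if they have the same extensions, and strongly equivalent if this remains so whenever the same graph is added to both \cite{OW}. Liao and van der Torre \cite{LT17} introduced \emph{defense equivalence}, which also requires each accepted argument to have the same accepted defenders. Their main comparison result \cite[Theorems 3 and 4]{LT17} is that, under complete semantics,
\[
\text{strong equivalence}\ \Rightarrow\ \text{defense equivalence}\ \Rightarrow\ \text{standard equivalence}.
\]
Two small examples show what the first implication leaves open.
\[
\xymatrix@C=0.5cm{
\F_1:\ a & s\ar@(ur,dr) && \F_2:\ a\ar[r] & s\ar@(ur,dr) && \F_3:\ a\ar@{<->}[r] & s\ar@(ur,dr)}
\]

First, $\F_1$ and $\F_2$ are not strongly equivalent. Yet they are defense equivalent under complete semantics, and stay so when new arguments attack them. This suggests that far fewer expansions are needed to determine the defenses.

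Second, $\F_2$ and $\F_3$ are strongly equivalent under preferred semantics. Yet $a$ needs no defender in $\F_2$ and defends itself in $\F_3$. So the implication depends on the semantics.

These examples lead to the question of which expansions have to be inspected, and under which semantics, before two graphs are known to be defense equivalent. Our main result (Theorem \ref{th-main}) gives a necessary and sufficient condition for families of strong expansions under complete semantics. It follows that, for graphs on $n\ge3$ given arguments, the infinitely many expansions in the hypothesis of \cite{LT17} can be replaced by a \emph{single} one. This expansion is independent of the two graphs, and the least possible number of its new arguments is $\Theta(\log n)$ (Theorem \ref{th-size}). We also take up the two questions posed at the end of \cite{LT17}: where defense equivalence lies in the equivalence zoo \cite{zoo}, and how it is related to root equivalence and strong equivalence (Theorems \ref{th-zoo}--\ref{th-root}).

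Later papers of Liao and van der Torre \cite{LT23,LT24} represent defenses by triples, and \cite{LT23} again makes the comparison with standard and strong equivalence. We keep the definitions of \cite{LT17}. The other closest work consists of the kernel characterizations of Oikarinen and Woltran \cite{OW} and Baumann \cite{B12,B14}, and the relativized equivalence of Baumann et al.\ \cite{BDLW}. These concern extensions and whole classes of changes. From \cite{OW,B12} we take the device of adding an argument that attacks all but a few of the old ones.

The paper is organized as follows. Section 2 recalls the notions we need. In Section 3, we determine which expansions force defense equivalence. In Section 4, we study when defense equivalence is preserved by expansions. In Section 5, we turn to root reasons. Section 6 concludes, and the longer proofs are in the Appendix.

\section{Argumentation semantics and defense semantics}
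An argument graph $\F$ consists of a finite set $A(\F)$ of arguments, taken from an infinite universe, and an attack relation $\to$ on it. Unions of graphs are taken componentwise. We write $\F{\downarrow}U$ for the subgraph induced by $A(\F)\cap U$, and $\F-X$ for the one induced by $A(\F)\setminus X$. An argument without attackers is \emph{initial}.

A set $E$ is \emph{conflict-free} if it attacks none of its members, and it \emph{defends} $b$ if it attacks every attacker of $b$. Let $\Gamma(E)$ be the set of arguments it defends. A conflict-free set $E$ is \emph{admissible} if $E\subseteq\Gamma(E)$, \emph{complete} if $E=\Gamma(E)$, and \emph{stable} if it attacks all other arguments. The least complete extension is \emph{grounded}, and the maximal ones are \emph{preferred}. Throughout, $\sigma$ and $\tau$ range over the four semantics $\co,\gr,\pr,\st$.

We use the following facts from \cite{Dung}. If an admissible set $E$ defends $b$, then $E\cup\{b\}$ is admissible. Every admissible set is contained in a preferred extension, and stable extensions are preferred. The grounded extension is the union of the increasing stages $\Gamma^i(\emptyset)$; if it is stable, it is the only extension under all four semantics. Note also that a conflict-free set never defends a self-attacking argument.

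For a finite set $X$, the \emph{probe} $\Hc_X$ consists of $X$, a new argument $y$, and the attacks from $y$ to all members of $X$. Since $y$ is initial, the definitions give
\begin{equation}\label{eq-probe}
\sigma(\F\cup\Hc_X)=\{E\cup\{y\}\mid E\in\sigma(\F-X)\}.
\end{equation}

An expansion $\F\cup\Hc$ of $\F$ is \emph{normal} if every new attack involves a new argument. A normal expansion is \emph{strong} if no old argument attacks a new one, and \emph{weak} if no new argument attacks an old one.

\begin{definition}[Expansion and deletion equivalence] \cite{OW,B12,B14}
Write $\F\equiv^\sigma\G$ (standard equivalence) if $\sigma(\F)=\sigma(\G)$, and $\F\equiv^\sigma_E\G$ (strong equivalence) if $\F\cup\Hc\equiv^\sigma\G\cup\Hc$ for all $\Hc$. The relations $\equiv^\sigma_N$, $\equiv^\sigma_S$ and $\equiv^\sigma_W$ require this only when $\Hc$ yields a normal, strong or weak expansion of both graphs, respectively. The local version $\equiv^\sigma_L$ requires it only when $A(\Hc)\subseteq A(\F\cup\G)$. Finally, $\F\equiv^\sigma_{ND}\G$ (normal deletion equivalence) if $\F{\downarrow}U\equiv^\sigma\G{\downarrow}U$ for all $U$.
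\end{definition}

The \emph{c-kernel} $\F^{\mathrm{ck}}$ is obtained by removing all attacks between distinct self-attacking arguments. Each of $\F\equiv^\co_E\G$ and $\F\equiv^\co_N\G$ holds iff $\F^{\mathrm{ck}}=\G^{\mathrm{ck}}$ \cite{OW,B12}. For each $\sigma$, $\F\equiv_E^\sigma\G$ implies $A(\F)=A(\G)$ \cite{OW}.

\begin{definition}[Defenses and defense equivalence] \cite{LT17}
A pair $\tuple{a,b}$ is a defense of $\F$ if $\{a,b\}$ is conflict-free and $a\to s\to b$ for some $s$. The pair $\tuple{\nil,b}$ is a defense if $b$ is initial. Let $\dd_\F(E)$ be the set of defenses of $\F$ in $(E\cup\{\nil\})\times E$. Then $\F\equiv_\dd^\sigma\G$ iff
\[
\{\dd_\F(E)\mid E\in\sigma(\F)\}=\{\dd_\G(E)\mid E\in\sigma(\G)\}.
\]
\end{definition}

In \cite{LT17} the two sides are introduced as the sets of extensions of defense graphs, and Corollary 3 of that paper identifies them with the sets above. An admissible set $E$ is the set of second components of $\dd_\F(E)$, and $b\in E$ is initial iff it has no defender in $E$. So we have the following reformulation.

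\begin{lemma}\label{lem-def}
$\F\equiv_\dd^\sigma\G$ iff $\sigma(\F)=\sigma(\G)$ and, for all $E\in\sigma(\F)$ and $a,b\in E$, the pair $\tuple{a,b}$ is a defense of both graphs or of neither.
\end{lemma}

In particular, $\equiv_\dd^\co$ implies $\equiv_\dd^\gr$ and $\equiv_\dd^\pr$. Moreover, graphs with equal c-kernels are defense equivalent under all four semantics. Indeed, they have the same arguments, the same self-attacks, and the same attacks from and to arguments that are not self-attacking.

\section{Expansions that determine the defenses}
Fix a set $A$ of $n\ge3$ arguments, and call all other arguments \emph{fresh}. A graph $\Hc$ that is to be added to graphs on $A$ is called a \emph{context}. It is \emph{strong} if all its attacks start at fresh arguments. Strong contexts produce exactly the strong expansions.

\begin{definition}[Adequate family]
A family $\Fam$ of contexts is adequate if, for all graphs $\F,\G$ with argument set $A$,
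\[
\co(\F\cup\Hc)=\co(\G\cup\Hc)\text{ for all }\Hc\in\Fam\quad\text{implies}\quad\F\equiv_\dd^\co\G .
\]
\end{definition}

In these terms, Theorem 4 of \cite{LT17} says that the family of all contexts is adequate. Our criterion for adequacy refers only to the contexts themselves.

\begin{definition}[States]
Given a context $\Hc$ and a set $Z$ of its fresh arguments, $v\in A$ is free if every attacker of $v$ in $\Hc$ is attacked by $Z$. A state of a family $\Fam$ of strong contexts is a pair $(\Hc,Z)$ with $\Hc\in\Fam$ and $Z\in\co(\Hc-A)$. For distinct $a,b,s\in A$, a state isolates $(a,b,s)$ if $Z$ attacks every member of $A\setminus\{a,b,s\}$, $Z$ does not attack $s$, and $b$ is free.
\end{definition}

\begin{example}\label{ex-probe}
A probe $\Hc_X$ with $X\subseteq A$ has one state, with $Z=\{y\}$. It isolates $(a,b,s)$ for $X=A\setminus\{a,b,s\}$ and for $X=A\setminus\{b,s\}$. In the first case $a$ is free, and in the second it is not.
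\end{example}

\begin{theorem}\label{th-main}
Let $|A|\ge3$. A family of strong contexts is adequate iff every triple $(a,b,s)$ of distinct members of $A$ is isolated both by a state in which $a$ is free and by a state in which $a$ is not free.
\end{theorem}

The proof is given in the Appendix. Its necessity part, and the lower bounds below, rest on two pairs of graphs that few contexts can tell apart. Given $(a,b,s)$, let $T=A\setminus\{a,b,s\}$. In all four graphs, $s$ and the members of $T$ attack themselves. The remaining attacks are as follows, where $t$ ranges over $T$.
\[
\begin{array}{ll}
\Pc:\ b\leftrightarrow s,\ \ b\leftrightarrow t; &\qquad \Pc':\ \text{those of $\Pc$, and } a\to s;\\[2pt]
\Q:\ a\to s,\ \ b\to s,\ \ a\to t\to b; &\qquad \Q':\ \text{those of $\Q$, and } s\to b.
\end{array}
\]

\begin{lemma}\label{lem-pairs}
(i) $\Pc\not\equiv^\co_\dd\Pc'$. If $\Hc$ is a strong context and $\co(\Pc\cup\Hc)\ne\co(\Pc'\cup\Hc)$, then some state $(\Hc,Z)$ isolates $(a,b,s)$ with $a$ free.

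(ii) $\Q\not\equiv^\tau_\dd\Q'$ for every $\tau$. If $\Hc$ is any context and $\co(\Q\cup\Hc)\ne\co(\Q'\cup\Hc)$, then one of these two expansions has a complete extension $Z$ of fresh arguments such that $Z$ attacks all of $T$, $Z$ attacks neither $s$ nor $b$, $b$ is free, and $a$ is not free.
\end{lemma}

\begin{proof}
(i) The set $\{a,b\}$ is complete in $\Pc$ and $\Pc'$, and $\tuple{a,b}$ is a defense of $\Pc'$ only. Let $E$ be complete in exactly one of the two expansions. They have the same conflict-free sets, so $E$ defends different arguments in them. It defends $s$ in neither, and $s$ attacks only itself and $b$. Hence $E$ defends $b$ in $\Pc'\cup\Hc$, contains $a$, and does not attack $s$ in $\Pc\cup\Hc$. So $b\notin E$, and $E=Z\cup\{a\}$ with $Z$ fresh. Since $A$ attacks no fresh argument, $Z\in\co(\Hc-A)$. As $E$ defends $a$ and $b$ in $\Pc'\cup\Hc$, where $a$ attacks only $s$, both are free and $Z$ attacks all of $T$.

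(ii) In $\Q$ and $\Q'$ the set $\{a,b\}$ is grounded and stable, and $\tuple{b,b}$ is a defense of $\Q'$ only. Let $Z$ be complete in exactly one of the two expansions. It is conflict-free in both and attacks the same arguments in both. Only the attackers of $b$ differ, so $Z$ defends $b$ in $\Q\cup\Hc$ and does not attack $s$. Hence $a,b\notin Z$, and $Z$ consists of fresh arguments. Since $Z$ is conflict-free and defends $b$, it attacks all of $T$, does not attack $b$, and $b$ is free. Finally, $a$ is initial in $\Q$ and $\Q'$, so if it were free it would belong to $Z$. \qed
\end{proof}

Now let us consider how small an adequate family can be. The upper bound in part (ii) uses the standard random construction of a cover-free family, or superimposed code \cite{KS,EFF}.

\begin{theorem}\label{th-size}
Let $|A|=n\ge3$.
\begin{itemize}
\item[(i)] The probes $\Hc_X$ with $X\subseteq A$ and $|X|\in\{n-3,n-2\}$ form an adequate family. Every adequate family of arbitrary contexts has a member with at least $n-2$ attacks.
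\item[(ii)] There is a single adequate strong context with $2\lceil38\ln n\rceil$ fresh arguments. Every adequate family $\Fam$ of arbitrary contexts satisfies
\[
\sum_{\Hc\in\Fam}2^{|A(\Hc)\setminus A|}\ \ge\ n(n-1)/6 .
\]
So the least number of fresh arguments in a single adequate context is $\Theta(\log n)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Adequacy follows from Theorem \ref{th-main} and Example \ref{ex-probe}. An adequate family has a member that distinguishes $\Q$ from $\Q'$. By Lemma \ref{lem-pairs}(ii), this member contains an attack on each of the $n-2$ arguments in $T\cup\{a\}$.

(ii) Let $m=\lceil38\ln n\rceil$. Choose $U_1,\dots,U_m\subseteq A$ by putting each argument in each set independently with probability $3/4$. For $u,v,w,x\in A$ with $x\notin\{u,v,w\}$, a given $U_j$ contains $u,v,w$ and omits $x$ with probability at least $27/256$. Since $n^4e^{-27m/256}<1$, there is a choice in which every such quadruple is served by some $j$. Then every $U\subseteq A$ of size 2 or 3 is the intersection of the sets $U_j$ containing it, the empty intersection being $A$.

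Let $\Hc$ have fresh arguments $y_j\leftrightarrow y_j'$ for $j\le m$, where $y_j$ also attacks all of $A\setminus U_j$. For $U$ as above, put
\[
Z_U=\{y_j\mid U\subseteq U_j\}\cup\{y'_j\mid U\not\subseteq U_j\}.
\]
This set is stable in $\Hc-A$. Within $A$ it attacks exactly $A\setminus U$, and all members of $U$ are free. The choices $U=\{a,b,s\}$ and $U=\{b,s\}$ give the two states required by Theorem \ref{th-main}.

For the lower bound, take any pair $\{b,s\}\subseteq A$ and a third argument $a$. By Lemma \ref{lem-pairs}(ii), there are $\Hc\in\Fam$ and a set $Z$ of its fresh arguments that leaves at most three members of $A$ unattacked, among them $b$ and $s$. One pair $(\Hc,Z)$ can do this for at most three of the $\binom n2$ pairs $\{b,s\}$. \qed
\end{proof}

Note that agreement on a family of strong contexts is a strictly weaker hypothesis than strong equivalence. Consider the following example.

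\begin{example}\label{ex-strict}
In every strong expansion and induced subgraph of $\F_1$ or $\F_2$, the argument $s$ attacks only itself. So $a\to s$ affects neither the conflict-free sets nor what they defend. Hence $\F_1\equiv_S^\co\F_2$ and $\F_1\equiv_{ND}^\co\F_2$, although the c-kernels differ. The same holds after adding isolated arguments to both graphs.
\end{example}

We next locate defense equivalence in the zoo. Here the graphs may have different arguments, and the two semantics may differ. The positive cases for $S$ and $ND$ could also be derived from the kernels in \cite{B12,B14}.

\begin{theorem}\label{th-zoo}
Let $Y\in\{E,N,S,ND,W,L\}$ and $\sigma,\tau\in\{\co,\gr,\pr,\st\}$. Then $\equiv_Y^\sigma$ implies $\equiv_\dd^\tau$ iff $\sigma=\co$ and either $Y\in\{E,N\}$, or $Y\in\{S,ND\}$ and $\tau\ne\st$. In no case does $\equiv_\dd^\tau$ imply $\equiv_Y^\sigma$.
\end{theorem}

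\begin{proof}
The relations $\equiv_E^\co$ and $\equiv_N^\co$ give equal c-kernels, and hence $\equiv_\dd^\tau$. By (\ref{eq-probe}), $\equiv_S^\co$ implies $\equiv_{ND}^\co$. Suppose $\F\equiv_{ND}^\co\G$. Extend both graphs to a common set of at least three arguments by adding isolated self-attacking arguments. This changes neither the defenses nor the complete extensions of induced subgraphs. By (\ref{eq-probe}) and Theorem \ref{th-size}(i), $\F\equiv_\dd^\co\G$, which also gives the cases $\tau=\gr,\pr$.

The other implications fail, as follows.
\begin{itemize}
\item $\sigma\in\{\pr,\st\}$: Take $\F_2$ and $\F_3$. Every set containing $a$ counters $s\to a$, and $s$ is in no conflict-free set. So the admissible and stable sets agree in all expansions and induced subgraphs. But $\tuple{\nil,a}$ is accepted in $\F_2$ under every $\tau$, and is not a defense of $\F_3$.
\item $\sigma=\gr$: Take $u\to s\to a$ and $s\to s$, with and without $a\to s$. In an expansion or induced subgraph containing $a$ and $s$, no stage $\Gamma^i(\emptyset)$ defends $s$, and a stage containing $a$ already attacks $s$ by another argument. So the stages agree by induction. Both graphs have $\{u,a\}$ as their only $\tau$-extension, but only one has the defense $\tuple{a,a}$.
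\item $\sigma=\co$, $Y=W$: Take arguments $a,s,b$ with $a\to s$, with and without $s\to b$. In weak expansions $a$ stays initial, so $s$ is attacked by every complete extension and $s\to b$ has no effect. The only $\tau$-extension is $\{a,b\}$, and only one graph has the defense $\tuple{a,b}$.
\item $\sigma=\co$, $Y=L$: Take $\Q$ and $\Q'$ with $n=4$. A local context has no fresh argument to attack $T$, so Lemma \ref{lem-pairs}(ii) applies.
\item $\sigma=\co$, $Y\in\{S,ND\}$, $\tau=\st$: In Example \ref{ex-strict}, only $\F_2$ has a stable extension.
\end{itemize}
Finally, the graphs $(\{a\},\emptyset)$ and $a\to b$ are defense equivalent under every $\tau$. Under every $\sigma$, they are distinguished by adding $(\{b\},\emptyset)$, which is allowed for all five kinds of expansion, and by restricting to $\{b\}$. \qed
\end{proof}

\section{Defense equivalence under expansions}
By Theorem \ref{th-zoo}, grounded, preferred and stable extensions do not determine the defenses, even when all expansions are inspected. We now identify what must be added, and ask for defense equivalence of the expansions as well. We use a parameter that interpolates between the standard and the strong notion. It is a directed version of the untouched core of \cite{BDLW}; related ideas are the multipoles of \cite{multi} and the two alphabets of \cite{W08}.

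\begin{definition}[Interface]
An interface of $\F$ and $\G$ is a pair of sets $I,O\subseteq A(\F)\cap A(\G)$. Call the arguments outside $A(\F\cup\G)$ fresh. An $(I,O)$-context is a graph on members of $I\cup O$ and fresh arguments in which every attack starts in $O$ or at a fresh argument, and ends in $I$ or at a fresh argument.
\end{definition}

For graphs on the same set $A$, the interfaces $(A,A)$, $(A,\emptyset)$ and $(\emptyset,A)$ give arbitrary, strong and weak expansions, respectively.

\begin{definition}[Profile]
Fix $\sigma$ and $(I,O)$. A set is live in $\F$ if it is contained in a $\sigma$-extension of $\F-X$ for some $X\subseteq I$. The profile of $\F$ consists of three sets:
\begin{itemize}
\item the defenses $\tuple{a,b}$ of $\F$ with $\{a,b\}$ live;
\item the attacks $s\to b$ of $\F$ with $s\in I$ and $\{b\}$ live;
\item the attacks $a\to s$ of $\F$ with $\{a\}$ live and $s\in O$.
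\end{itemize}
\end{definition}

\begin{example}
If $I=A(\F)$, the live sets are the conflict-free sets, whatever $\sigma$ is. For $I=\{a,s\}$ and $O=\emptyset$, the profiles of $\F_1$ and $\F_2$ are empty, while that of $\F_3$ contains $\tuple{a,a}$ and $s\to a$.
\end{example}

\begin{theorem}\label{th-io}
Let $\sigma\in\{\co,\gr,\pr,\st\}$, and let $(I,O)$ be an interface of $\F$ and $\G$. Then $\F\cup\Hc\equiv_\dd^\sigma\G\cup\Hc$ for all $(I,O)$-contexts $\Hc$ iff $\F\cup\Hc\equiv^\sigma\G\cup\Hc$ for all $(I,O)$-contexts $\Hc$ and the profiles of $\F$ and $\G$ are equal.
\end{theorem}

The proof is given in the Appendix. Strong equivalence has a different kernel for each of the four semantics \cite{OW}. Once defenses are observed, this difference disappears.

\begin{corollary}\label{cor-ck}
For each $\sigma\in\{\co,\gr,\pr,\st\}$, we have $\F\cup\Hc\equiv_\dd^\sigma\G\cup\Hc$ for all $\Hc$ iff $\F^{\mathrm{ck}}=\G^{\mathrm{ck}}$.
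\end{corollary}

\begin{proof}
Equality of c-kernels is preserved by adding $\Hc$, and implies defense equivalence. Conversely, the first condition gives $\F\equiv_E^\sigma\G$, so the graphs have the same argument set $A$. By (\ref{eq-probe}) with $X=A\setminus\{a\}$, they have the same self-attacking arguments. For $I=O=A$, the attacks in the profile are all those with an end that is not self-attacking. By Theorem \ref{th-io}, these agree too. \qed
\end{proof}

\section{Comparing reasons for accepting arguments}
Root reasons are obtained by following defenses backwards to initial arguments and cycles.

\begin{definition}[Root equivalence] \cite{LT17}
Let $E\in\sigma(\F)$, and let $D^+$ be the transitive closure of $\dd_\F(E)$. If $b$ is initial, put $\RR_\F(b,E)=\{\nil\}$. Otherwise, $\RR_\F(b,E)$ is the set of arguments $a$ such that $\tuple{a,b}\in D^+$, and $a$ is initial or $\tuple{a,a}\in D^+$. Let $\rr^\F_\sigma(b)=\{\RR_\F(b,E)\mid E\in\sigma(\F)\}$. For graphs with the same arguments, $\F\equiv_\rr^\sigma\G$ iff $\rr_\sigma^\F(b)=\rr_\sigma^\G(b)$ for all $b$.
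\end{definition}

Since $\RR_\F(b,E)$ can be read off $\dd_\F(E)$, defense equivalence implies root equivalence. Also, $\RR_\F(b,E)\neq\emptyset$ iff $b\in E$, because a backward walk along the defenses in $E$ reaches an initial argument or a cycle.

Theorem 5 of \cite{LT17} states that root equivalence implies standard equivalence under complete semantics. With the definition as given, this is not so.

\begin{example}
Let $\F_4$ have the attacks $a\leftrightarrow b$, $c\leftrightarrow d$, and let $\F_5$ have the attacks $a\leftrightarrow c$, $b\leftrightarrow d$. The only defenses are the pairs $\tuple{v,v}$. For $\sigma\in\{\co,\pr,\st\}$ and every $v$, we get $\rr_\sigma(v)=\{\emptyset,\{v\}\}$ in both graphs, even with the same multiplicities. But $\{a,c\}$ is an extension of $\F_4$ only.
\end{example}

The proof in \cite{LT17} uses one matching of extensions for all arguments at once, which the definition does not provide. We give two valid replacements. The first adds an assumption on conflicts and has a weaker conclusion.

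\begin{proposition}
If $\F\equiv_\rr^\co\G$ and the two graphs have the same conflict-free sets, then $\pr(\F)=\pr(\G)$.
\end{proposition}

\begin{proof}
Let $E\in\pr(\F)$. For $b\in E$, choose $E_b\in\co(\G)$ with $\RR_\G(b,E_b)=\RR_\F(b,E)$. Then $b\in E_b$. Let $B_b$ consist of $b$ and all arguments from which $b$ is reachable in $\dd_\G(E_b)$. This set is admissible in $\G$. Any of its members that lies on a cycle of $\dd_\G(E_b)$ belongs to $\RR_\G(b,E_b)$, and hence to $E$.

Suppose $B_b$ attacks $B_c$ in $\G$. Each of these sets counters every attack by the other. Following attacks backwards, we therefore find a closed walk that alternates between them. Each of its arguments lies on a cycle of $\dd_\G(E_b)$ or $\dd_\G(E_c)$, and so belongs to $E$. This is impossible, since $E$ is conflict-free in $\G$. Thus $\bigcup_{b\in E}B_b$ is admissible in $\G$, and $E$ is contained in a preferred extension of $\G$. Symmetry and maximality give the claim. \qed
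\end{proof}

The second replacement says that, when every argument is open to attack, root reasons carry all the information in the defense semantics. It is proved in the Appendix.

\begin{theorem}\label{th-root}
Let $\F$ and $\G$ have the same argument set $A$, let $O\subseteq A$, and let $\sigma\in\{\co,\gr,\pr,\st\}$. Then $\F\cup\Hc\equiv_\rr^\sigma\G\cup\Hc$ for all $(A,O)$-contexts $\Hc$ iff $\F\cup\Hc\equiv_\dd^\sigma\G\cup\Hc$ for all $(A,O)$-contexts $\Hc$.
\end{theorem}

Taking $O=A$ and using Corollary \ref{cor-ck}, we obtain the following.

\begin{corollary}
For graphs with the same arguments and each $\sigma\in\{\co,\gr,\pr,\st\}$, the following coincide: $\equiv_\rr^\sigma$ in all expansions, $\equiv_\dd^\sigma$ in all expansions, and strong equivalence under complete semantics.
\end{corollary}

\section{Conclusions}
We have replaced the hypothesis of strong equivalence in the theorem of \cite{LT17} by an exact condition on families of strong expansions, and shown that one expansion with logarithmically many new arguments is enough. Among the four semantics considered, only complete semantics allows the defenses to be recovered from the extensions of expansions. When defenses or root reasons are themselves compared in all expansions, all four semantics lead to the c-kernel.

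Some questions remain. Theorem \ref{th-main} covers strong contexts only, although the lower bounds in Theorem \ref{th-size} hold for all contexts. The constant in the bound $\Theta(\log n)$ is not determined. We have also not treated the minimal change equivalences of \cite{zoo}, or the triple-based semantics of \cite{LT23,LT24}.

\begin{thebibliography}{99}
\bibitem{multi} Baroni, P., Boella, G., Cerutti, F., Giacomin, M., van der Torre, L., Villata, S.: On the input/output behavior of argumentation frameworks. Artif. Intell. 217 (2014) 144--197
\bibitem{B11} Baumann, R.: Splitting an argumentation framework. In: Proc. LPNMR (2011) 40--53
\bibitem{B12} Baumann, R.: Normal and strong expansion equivalence for argumentation frameworks. Artif. Intell. 193 (2012) 18--44
\bibitem{B14} Baumann, R.: Context-free and context-sensitive kernels: update and deletion equivalence in abstract argumentation. In: Proc. ECAI (2014) 63--68
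\bibitem{zoo} Baumann, R., Brewka, G.: The equivalence zoo for Dung-style semantics. J. Log. Comput. 28 (2018) 477--498
\bibitem{BDLW} Baumann, R., Dvo\v{r}\'ak, W., Linsbichler, T., Woltran, S.: A general notion of equivalence for abstract argumentation. Artif. Intell. 275 (2019) 379--410
\bibitem{Dung} Dung, P.M.: On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. Artif. Intell. 77 (1995) 321--358
\bibitem{EFF} Erd\H{o}s, P., Frankl, P., F\"uredi, Z.: Families of finite sets in which no set is covered by the union of $r$ others. Israel J. Math. 51 (1985) 79--89
\bibitem{KS} Kautz, W.H., Singleton, R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory 10 (1964) 363--377
\bibitem{LT17} Liao, B., van der Torre, L.: Defense semantics of argumentation: encoding reasons for accepting arguments. arXiv:1705.00303 (2017)
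\bibitem{LT23} Liao, B., van der Torre, L.: Defense semantics of argumentation: revisit. Preprint (2023)
\bibitem{LT24} Liao, B., van der Torre, L.: Attack-defense semantics of argumentation. In: Proc. COMMA (2024), doi:10.3233/FAIA240316
\bibitem{OW} Oikarinen, E., Woltran, S.: Characterizing strong equivalence for argumentation frameworks. Artif. Intell. 175 (2011) 1985--2009
\bibitem{W08} Woltran, S.: A common view on strong, uniform, and other notions of equivalence in answer-set programming. Theory Pract. Log. Program. 8 (2008) 217--234
\end{thebibliography}

\section*{Appendix}
\noindent 1. Proof of Theorem \ref{th-main}

\medskip\noindent
Let $\K$ be a graph on $A$ and $(\Hc,Z)$ a state. Form $\K^Z$ by deleting the arguments attacked by $Z$, and adding a self-attack to every remaining argument that is not free. No free argument is deleted, since $Z$ is conflict-free. The next lemma is an instance of Baumann's splitting theorem \cite{B11}; we include the argument.

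\begin{lemma}\label{lem-split}
For $E\subseteq A$, we have $Z\cup E\in\co(\K\cup\Hc)$ iff $E\in\co(\K^Z)$.
\end{lemma}

\begin{proof}
No member of $A$ attacks a fresh argument. So the fresh arguments defended by $Z\cup E$ are those in $Z$, and the members of $A$ that it defends are free. Likewise, a conflict-free set of $\K^Z$ defends only free arguments. Both conditions thus say that $E$ is conflict-free in $\K$ and consists of exactly those free arguments whose undeleted attackers in $\K$ are all attacked by $E$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th-main}]
An adequate family distinguishes $\Pc$ from $\Pc'$, and $\Q$ from $\Q'$, for every triple. Lemma \ref{lem-pairs} gives the two states. In part (ii) of that lemma, $Z\in\co(\Hc-A)$ because $\Hc$ is strong.

Conversely, fix two such states for each triple, and suppose $\co(\F\cup\Hc)=\co(\G\cup\Hc)$ for all $\Hc$ in the family. For $\K\in\{\F,\G\}$, let $\K^+(a,b,s)$ and $\K^-(a,b,s)$ be the graphs $\K^Z$ for the states with $a$ free and not free, respectively. By Lemma \ref{lem-split}, $\F^+$ and $\G^+$ have the same complete extensions, and hence the same grounded extension. So do $\F^-$ and $\G^-$.

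Up to a possible added self-attack on $s$, the graph $\K^+$ is $\K{\downarrow}\{a,b,s\}$, and $\K^-$ is this subgraph with $a$ deleted or made self-attacking. In $\K^-$, if $s\to b$, then neither $a$ nor $s$ can be accepted together with $b$. This gives two facts, where the attacks are those of $\K$.
\begin{itemize}
\item[(A)] If $b$ is in a complete extension of $\K^-$, then $b\not\to b$, and $s\to b$ implies $b\to s$.
\item[(B)] If $b$ is in the grounded extension of $\K^-$, then $s\not\to b$. Otherwise $s$ would be attacked by an argument entering that extension before $b$.
\end{itemize}
If $\{a,b\}$ is conflict-free in $\K$, we have three more.
\begin{itemize}
\item[(C)] $s\not\to b$ iff $b$ is in the grounded extension of $\K^-$.
\item[(D)] If $s\to b$, then $b\to s$ iff $b$ is in a complete extension of $\K^-$.
\item[(E)] If $s\to b$ and $s\not\to a$, then $a\to s$ iff $b$ is in the grounded extension of $\K^+$.
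\end{itemize}
Here (C) and (D) follow from (B) and (A), since $s$ is the only possible attacker of $b$. In (E), $a$ is initial in $\K^+$, and it is the only argument that can enter the grounded extension before $b$.

First, let $\{b\}$ be admissible in $\F$. It is then admissible in $\F^-(a,b,s)$ for all $a,s$, so $b$ lies in a complete extension of $\G^-(a,b,s)$. By (A), $\{b\}$ is admissible in $\G$. Similarly, by (A) and (B), an initial argument of $\F$ is initial in $\G$.

Second, let $E$ be admissible in $\F$ with $|E|\ge2$. Given distinct $a,b\in E$, choose $s\in E\setminus\{a,b\}$ if possible, and otherwise any third argument. In both cases $\{a,b\}$ is admissible in $\F^+(a,b,s)$. So it is contained in a complete extension of $\G^+(a,b,s)$. It follows that $E$ is conflict-free in $\G$. For $b\in E$ and $s\notin E$, fact (C) with any $a\in E\setminus\{b\}$ shows that $s\to b$ holds in both graphs or in neither. Thus the members of $E$ have the same attackers in both graphs.

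Now let $s$ attack $b\in E$, and let $a\in E$. If $s\to a$, apply (D) to $(a',a,s)$ with $a'\in E\setminus\{a\}$. If $s\not\to a$, then $a\ne b$, and we apply (E) to $(a,b,s)$. In each case $a\to s$ holds in both graphs or in neither. So $E$ is admissible in $\G$, and the two graphs have the same paths $a\to s\to b$ with $a,b\in E$.

By symmetry, the graphs have the same admissible sets and the same initial arguments. Suppose an admissible set $E$ defends $b\notin E$ in one graph. If $E=\emptyset$, then $b$ is initial in both. Otherwise the second step applies to the admissible set $E\cup\{b\}$, and shows that $E$ defends $b$ in the other graph too. Hence $\co(\F)=\co(\G)$.

The defenses within an extension of size at least two agree by the second step. For an extension $\{b\}$, the pair $\tuple{b,b}$ is a defense iff $b$ is not initial. Lemma \ref{lem-def} gives $\F\equiv_\dd^\co\G$. \qed
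\end{proof}

\noindent 2. Proof of Theorem \ref{th-io}

\begin{lemma}\label{lem-live}
Let $\Hc$ be an $(I,O)$-context, let $E\in\sigma(\F\cup\Hc)$, and let $X$ be the set of members of $I$ attacked by $E$. Then $E\cap A(\F)$ is contained in a $\sigma$-extension of $\F-X$. In particular, it is live.
\end{lemma}

\begin{proof}
The set $E\cap A(\F)$ is disjoint from $X$. If $E$ attacks $s\in A(\F)\setminus X$, then $s\notin I$, so all attacks on $s$ belong to $\F$. Hence $E\cap A(\F)$ is admissible in $\F-X$, and stable there if $E$ is stable. This settles $\co$, $\pr$ and $\st$. For $\gr$, the same observation shows by induction on $i$ that $\Gamma^i(\emptyset)\cap A(\F)$, with $\Gamma$ taken in $\F\cup\Hc$, lies in the grounded extension of $\F-X$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th-io}]
Suppose the extensions and the profiles agree. Let $a,b\in E\in\sigma(\F\cup\Hc)$, with $a\to s\to b$ in $\F\cup\Hc$. By Lemma \ref{lem-live}, $\{a,b\}\cap A(\F)$ is live. There are four cases.
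\begin{itemize}
\item Both attacks are in $\Hc$. Then the path is in $\G\cup\Hc$.
\item Both are in $\F$. Then $\tuple{a,b}$ is in the common profile.
\item The first is in $\F$ and the second in $\Hc$. Then $s\in O$, so $a\to s$ is in the profile.
\item The first is in $\Hc$ and the second in $\F$. Then $s\in I$, so $s\to b$ is in the profile.
\end{itemize}
In all cases $\tuple{a,b}$ is a defense of $\G\cup\Hc$. Symmetry and Lemma \ref{lem-def} give defense equivalence.

Conversely, assume defense equivalence in all $(I,O)$-contexts. Then the extensions agree in these contexts, and by (\ref{eq-probe}) so do the live sets. By symmetry, it suffices to show that each item in the profile of $\F$ is a defense or attack of $\G$. Choose $X\subseteq I$ and $E\in\sigma(\F-X)$ containing the live set of that item. Then $E\cup\{y\}\in\sigma(\F\cup\Hc_X)$. Let $x$ be another fresh argument.
\begin{itemize}
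\item The item is a defense $\tuple{a,b}$. By Lemma \ref{lem-def}, it is a defense of $\G\cup\Hc_X$. Since $a\ne y$ and $y$ is initial, a witnessing path lies in $\G$.
\item The item is $s\to b$, with $s\in I$ and $b\in E$. The set $E\cup\{y\}$ attacks $s$, so by Lemma \ref{lem-live} we may choose $X$ and $E$ such that $s\in X$. Let $\Hc$ be $\Hc_X$ with $x\to s$ added. By (\ref{eq-probe}), used twice, $E\cup\{x,y\}\in\sigma(\F\cup\Hc)$. So $\tuple{x,b}$ is a defense of $\G\cup\Hc$. As $x$ attacks only $s$, we get $s\to b$ in $\G$.
\item The item is $a\to s$, with $a\in E$ and $s\in O$. Let $\Hc$ be $\Hc_X$ with $s\to x$ added. Here $x$ attacks nothing and is defended by $a$. So $E\cup\{x,y\}$ is admissible in $\F\cup\Hc$, is stable if $\sigma=\st$, and lies in the grounded extension if $\sigma=\gr$. Thus some $\sigma$-extension contains $a$ and $x$, and $\tuple{a,x}$ is a defense of $\G\cup\Hc$. As $s$ is the only attacker of $x$, we get $a\to s$ in $\G$. \qed
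\end{itemize}
\end{proof}

\noindent 3. Proof of Theorem \ref{th-root}

\begin{proof}
Defense equivalence implies root equivalence. For the converse, we verify the two conditions of Theorem \ref{th-io}.

Let $\Hc$ be an $(A,O)$-context, and put $\F'=\F\cup\Hc$ and $\G'=\G\cup\Hc$. For every $X\subseteq A(\F')$, the graph $\Hc\cup\Hc_X$ is again an $(A,O)$-context. An argument $b$ is in some extension iff $\rr_\sigma(b)$ has a nonempty member, and in all extensions iff $\emptyset\notin\rr_\sigma(b)$. So (\ref{eq-probe}) gives:
\begin{itemize}
\item[$(*)$] For every $U$, the graphs $\F'{\downarrow}U$ and $\G'{\downarrow}U$ agree on which arguments are in some $\sigma$-extension, and on which are in all.
\end{itemize}
With $\Hc$ empty and $|U|=1$, this shows that $\F$ and $\G$ have the same set $N$ of arguments that are not self-attacking.

First, we compare the profiles. The live sets are the conflict-free sets. Let $w,x,z$ be fresh. In each context below, the stated set $E$ is grounded and stable for both graphs. It is therefore the only extension, and the root reasons with respect to it agree.
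\begin{itemize}
\item Let $b\in N$ and $s\in A\setminus\{b\}$. Add $x\to s$ to $\Hc_{A\setminus\{b\}}$, so $E=\{y,x,b\}$. Then $x\in\RR(b,E)$ iff $s\to b$. Hence the attacks on $N$ agree, and so do the conflict-free sets.
\item Let $a\in N$. Use $\Hc_{A\setminus\{a\}}$, so $E=\{y,a\}$. Then $a\in\RR(a,E)$ iff $\tuple{a,a}$ is a defense of the original graph.
\item Let $\{a,b\}$ be conflict-free with $a\ne b$. Add $w\to z\to a$ to $\Hc_{A\setminus\{a,b\}}$, so $E=\{y,w,a,b\}$. The only defense starting at $w$ is $\tuple{w,a}$, and $y,w$ are initial. So $w\in\RR(b,E)$ iff $\tuple{a,b}$ is a defense of the original graph.
\item Let $a\in N$ and $s\in O\setminus\{a\}$. Add $w\to z\to a$ and $s\to x$ to $\Hc_{A\setminus\{a\}}$, so $E=\{y,w,a,x\}$. In the same way, $w\in\RR(x,E)$ iff $a\to s$.
\end{itemize}
So the profiles are equal. It also follows that $\F'$ and $\G'$ have the same conflict-free sets, and the same attacks on members of such sets.

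Second, we show that $\sigma(\F')=\sigma(\G')$. Under grounded semantics this is immediate from $(*)$.

Under stable semantics, let $E\in\st(\F')$ and $s\notin E$, and let $a\in E$ attack $s$ in $\F'$. By $(*)$, $a$ is in a stable extension of $\G'{\downarrow}\{a,s\}$. Since $\{a,s\}$ is not conflict-free, $a\to s$ in $\G'$. So $E\in\st(\G')$, and the converse is symmetric.

Under preferred or complete semantics, let $E$ be admissible in $\F'$, let $s$ attack $b\in E$, and let $a\in E$ attack $s$ in $\F'$. Then $\{a,b\}$ is admissible in $\F'{\downarrow}\{a,b,s\}$. By $(*)$, $b$ is in an extension of $\G'{\downarrow}\{a,b,s\}$, so $a$ or $b$ attacks $s$ in $\G'$. With symmetry, the admissible sets agree. This settles preferred semantics.

Under complete semantics, it remains to consider an admissible set $E$ that defends some $b\notin E$ in $\F'$. Then $E\cup\{b\}$ is conflict-free. Let $s$ attack $b$, and let $a\in E$ attack $s$ in $\F'$. If $s\to a$, then $E$ attacks $s$ in $\G'$ by admissibility. Otherwise $b$ is in the grounded extension of $\F'{\downarrow}\{a,b,s\}$. By $(*)$ it is in that of $\G'{\downarrow}\{a,b,s\}$, which forces $a\to s$ in $\G'$. So $E$ defends $b$ in $\G'$. By symmetry, $\co(\F')=\co(\G')$. \qed
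\end{proof}

\end{document}
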